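# A Sharp Memory Threshold for Volterra Series Based Actors in Deterministic Optimal Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bellman's principle says that a fully observed plant can be controlled optimally without memory. The resulting policy may be discontinuous, however, while the usual actors of approximate dynamic programming (ADP) are continuous. We determine how much memory a continuous actor needs. We consider deterministic $C^1$ plants with $n$ states, $m$ inputs, a stabilizable linearization and a surjective Jacobian, whose input can be recovered from two consecutive states up to countably many Lipschitz branches. Trajectories start in a compact set with zero prehistory. We prove that a time-invariant Volterra actor with memory $\lfloor n/m\rfloor+1$ and sufficiently high order approximates any continuous stabilizing controller, including time-varying controllers with unlimited memory. Its cost is at most any prescribed factor $\eta>1$ times that of the controller, from every initial state. For every such plant, trajectory approximation fails with less memory. For every $n\ge m$, there is a problem in which removing one sample turns a nearly optimal cost into an arbitrarily large multiple of the optimum. For $m\ge2$, removing one sample can make stabilization impossible.**

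## I. Introduction

Approximate dynamic programming (ADP) replaces the value function and the policy of an optimal control problem by parametric approximators [1]. The policy approximator, or actor, is usually a continuous function of the current state. Guo, Si, Liu and Mei [2] proposed a Volterra series instead, that is, a polynomial in the current state and the $M$ preceding states. They assumed that stabilizing kernels exist and that each policy improvement is realized up to a cost factor $\eta$. They then bounded the limiting cost of policy iteration for $\eta$ close to one.

This proposal raises two questions. The state is measured exactly, so can past states be of any use? If so, how many are needed? In [2] the memory length is chosen by hand, and the kernels of the older states are observed to be small.

Existing approximation theory does not answer these questions. Volterra series approximate operators with fading memory, but the required memory depends on the operator and the accuracy [3]. Results for polynomial and neural feedback approximate a sufficiently regular memoryless law [4], [5]. Time-varying and dynamic feedback can overcome some obstructions to continuous stabilization [6], [7], [8], and nonstationary policies can reduce error propagation in ADP [9]. Those controllers have a clock or an internal state, whereas a Volterra actor sees only a window of plant states.

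This paper shows that, for deterministic plants satisfying Assumptions 1–3 below, the answer is

$$M^*=\lfloor n/m\rfloor+1,$$

where $n$ and $m$ are the numbers of states and inputs. On a compact set of initial states, with zero prehistory, a Volterra actor of memory $M^*$ matches the trajectories and cost of any continuous stabilizing controller to any accuracy. Longer windows, clocks and recurrent states therefore do not improve the achievable cost. The Volterra order may depend on the controller and the accuracy, but the memory does not.

The second contribution is that $M^*$ cannot be reduced. Trajectory approximation fails below $M^*$ for every plant in the class. For suitable plants and costs, every continuous actor of memory $M^*-1$ loses an arbitrarily large factor, although memory $M^*$ is nearly optimal. For suitable plants with $m\ge2$, no such actor even stabilizes the given initial set.

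The closest earlier results are the delay embedding theorems [10], [11], [12] and their use in neural control [13]. They recover an unmeasured state from $2n+1$ generic observations. Our upper bound borrows the almost-every-perturbation method of [12], but it perturbs the inputs, so that the window reveals the initial state and the elapsed time. Signaling through a plant goes back to [14]. A window also serves as working memory in [15], where its length grows with the simulated computation. To our knowledge, the threshold $M^*$ and its necessity for optimal control are new.

Section II formulates the problem, and Section III describes the actor. Section IV proves the upper and lower bounds. Section V gives two examples, and Section VI concludes.

## II. Problem Formulation

Consider the plant and instantaneous cost

$$x_{k+1}=F(x_k,u_k),\qquad U(x,u)=Q(x)+u^TRu, \tag{1}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $1\le m\le n$ and $R\succ0$. We write $x(i)$ for the $i$th component of $x$. The optimal value $V^*(a)$ is the infimum of $\sum_{k\ge0}U(x_k,u_k)$ over all input sequences with $x_0=a$. Initial states lie in a compact set $\Omega$ containing $0$.

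**Definition 1.** (Admissible Plan) A *plan* is a sequence of continuous maps $u_k:\Omega\to\mathbb R^m$ with $u_k(0)=0$. Let $x_k(a)$ and $V^u(a)$ be the states and total cost produced by the inputs $u_k(a)$ from $x_0=a$. The plan is *admissible* if $x_k$ and $u_k$ tend to zero uniformly on $\Omega$.

Every controller $u_k=\pi_k(x_0,\dots,x_k)$, with continuous $\pi_k$ vanishing on the zero history, generates a plan. Plans thus cover continuous recurrent networks, attention models and time-varying feedback.

The *window* of memory $M$ is

$$W_k=(x_k,x_{k-1},\dots,x_{k-M}),\qquad x_j=0\ \text{ for } j<0. \tag{2}$$

**Definition 2.** (Admissible Actor) A *continuous actor of memory $M$* is a law $u_k=\mu(W_k)$ with $\mu$ continuous. It is time-invariant unless stated otherwise. It is *admissible on $\Omega$* if it generates an admissible plan and $W=0$ is a locally exponentially stable equilibrium of the closed loop in window space.

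## III. Volterra Series Based Actor With Fixed Memory

### A. Actor structure

A Volterra actor of finite order [2] is $u_k=K^T\Phi(W_k)$, where $\Phi$ lists the nonconstant monomials up to that order and $K$ contains the kernels. We use actors of the form

$$u_k=Lx_k+|W_k|^2h(W_k), \tag{3}$$

where $h$ is a polynomial map and $L$ is close to the linear quadratic optimal gain at the origin. Similar local corrections are used in [5]. Throughout, we write

$$v_k=u_k-Lx_k,\qquad \tilde F(x,v)=F(x,Lx+v).$$

### B. Marking the plan

A plan may prescribe different inputs at identical windows. In that case no actor reproduces it. We remove these conflicts by a small perturbation.

Suppose that the maps $v_k$ are $C^1$ on $\mathbb R^n$, vanish for $|a|\le\delta$, and vanish identically for $k\ge N_0$. The proof of Theorem 1 reduces the general case to this one. Put $N=N_0+M$ and $v=(v_0,\dots,v_{N-1})$. Let $\chi$ be smooth, zero for $|a|\le\delta$ and positive elsewhere. The *marked plan* is

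$$v^s(a)=v(a)+\chi(a)(s_0+s_1a),\qquad v^s_k=0\ \text{ for }k\ge N, \tag{4}$$

where $s=(s_0,s_1)\in\mathbb R^{mN}\times\mathbb R^{mN\times n}$.

A window has $n+mM$ degrees of freedom: its oldest state and $M$ inputs. A pair of initial states has $2n$. One therefore expects conflicts to disappear for almost every $s$ when $mM>n$, that is, when $M\ge M^*$.

### C. Implementation of kernel fitting

Once conflicts are removed, the marked input is a continuous function of the window. The polynomial $h$ is fitted uniformly to this function divided by $|W|^2$. For each order this is a convex problem in the kernels.

## IV. Memory Analysis

We make the following assumptions.

**Assumption 1.** $F$ is $C^1$, $F(0,0)=0$, and its linearization $(A,B)$ at the origin is stabilizable.

**Assumption 2.** The Jacobian of $F$ with respect to $(x,u)$ has rank $n$ everywhere. There are countably many locally Lipschitz maps $\psi_j:\mathbb R^{2n}\to\mathbb R^m$ such that every pair $(x,u)$ satisfies $u=\psi_j(x,F(x,u))$ for some $j$.

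**Assumption 3.** $Q$ is continuous and positive definite, and $Q(x)=x^TQ_0x+o(|x|^2)$ with $Q_0\succ0$.

The second part of Assumption 2 holds if $\partial F/\partial u$ has rank $m$ everywhere. Indeed, $(x,u)\mapsto(x,F(x,u))$ is then an immersion, and its local Lipschitz left inverses extend to $\mathbb R^{2n}$. Assumption 2 also passes from $F$ to $\tilde F$.

### A. Sufficiency of the memory $M^*$

Let $P$ be the stabilizing solution of the discrete Riccati equation for $(A,B,Q_0,R)$. Let $L^*$ be the optimal gain and $S=R+B^TPB$.

**Lemma 1.** Let Assumptions 1–3 hold and $0<\epsilon<1$. There are $\rho>0$ and a gain $L$, with $A+BL$ Schur stable and invertible, such that

$$(1-\epsilon)\sum_kU(x_k,u_k)\le x_0^TPx_0+\sum_kv_k^TSv_k\le(1+\epsilon)\sum_kU(x_k,u_k) \tag{5}$$

for every trajectory with $|x_k|+|u_k|\le\rho$ for all $k$ and $x_k\to0$.

**Proof.** Since $[A\ B]$ has rank $n$, the image of $B$ contains a complement of the image of $A$. Let $BL$ map $\ker A$ onto this complement and vanish on a complement of $\ker A$. Then $A+BL$ is invertible. Hence $\det(A+BL)$ is a nonzero polynomial in $L$, and there are stabilizing gains arbitrarily near $L^*$ at which it does not vanish.

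The Riccati identity is

$$x^TQ_0x+u^TRu+|Ax+Bu|_P^2-|x|_P^2=|u-L^*x|_S^2 .$$

For $L$ near $L^*$ and small $(x,u)$, it gives

$$\big|\,U(x,u)+|F(x,u)|_P^2-|x|_P^2-|u-Lx|_S^2\,\big|\le\epsilon\, U(x,u).$$

Summation yields (5). □

Call a pair $(k,a)$ *active* if $0\le k<N$ and $|a|>\delta$. At all other pairs, $v^s_k(a)=0$.

**Lemma 2.** Let Assumptions 1 and 2 hold and $mM>n$. For almost every sufficiently small $s$, the plan (4) has the following property. If $a,b\in\Omega$, $l\ge0$, the pair $(k,a)$ is active, and $W_k(a)=W_l(b)$, then $(l,b)=(k,a)$.

**Proof.** Say that a subset of $\mathbb R^p$ has codimension at least $c$ if its Hausdorff dimension is at most $p-c$. Graphs of locally Lipschitz maps into $\mathbb R^c$ have this property. It is preserved by countable unions and by preimages under $C^1$ submersions, which are locally projections. Projections do not increase dimension [16]. Consequently, a set of triples $(a,b,s)$ of codimension greater than $2n$ projects to a null set of $s$. So does a set of pairs $(a,s)$ of codimension greater than $n$.

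First fix $k$ and $l$ with $M\le k<N$. Regard the trajectory as a function of independent variables $(a,v)\in\mathbb R^{n+mN}$. Since $\tilde F$ is a submersion, so is

$$(a,v)\mapsto(x_{k-M},v_{k-M},\dots,v_{k-1})\in\mathbb R^{n+mM}. \tag{6}$$

By Assumption 2, the value of (6) is one of countably many locally Lipschitz functions of $W_k$. Thus, for any $C^1$ map $Z$ of further variables $\omega$,

$$\{(a,v,\omega):W_k(a,v)=Z(\omega)\}\ \text{ has codimension at least } n+mM>2n. \tag{7}$$

*Case 1: $b\ne a$ and $|b|>\delta$.* The values of an affine map at two distinct points can be prescribed independently. Hence $(a,b,s)\mapsto(a,v^s(a),b,v^s(b))$ is a submersion on this open set. Apply (7) with $Z(b,v')=W_l(b,v')$.

*Case 2: $|b|\le\delta$.* Apply (7) with $Z(b)=W_l(b,0)$, using the submersion $(a,b,s)\mapsto(a,v^s(a),b)$ on $\{|a|>\delta\}$.

*Case 3: $b=a$ and $l\ne k$.* Link the times $k-i$ and $l-i$ for $i=1,\dots,M$. Linked times $j$ have the same transition $(x_j,x_{j+1})$. The $M$ links form disjoint arithmetic progressions with difference $|k-l|$.

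If a progression lies below $N$, every member $j$ except the first lies in $[0,N)$ and repeats an earlier transition. Otherwise its last member is at least $N$, and all its other members lie in $[0,N)$. Each of those members then satisfies $x_{j+1}=\tilde F(x_j,0)$.

We obtain $M$ distinct times $j\in[0,N)$ at which the transition is a $C^1$ function of $(a,v_0,\dots,v_{j-1})$. By Assumption 2, $v_j$ is one of countably many locally Lipschitz functions of these earlier variables. So $(a,v)$ lies in a countable union of graphs of codimension $mM>n$. Pull this set back by the submersion $(a,s)\mapsto(a,v^s(a))$.

There are countably many pairs $(k,l)$, so the property holds for all active pairs with $k\ge M$, for almost every $s$.

Now let $k<M$. The window $W_k(a)$ contains $a\ne0$ at lag $k$ and zeros at all greater lags. Hence $l\ge k$, and $l=k$ implies $b=a$. Suppose that $l>k$. At step $j=l-k-1$, the trajectory from $b$ moves from $0$ to $a$, where $|a|>\delta$. This requires $|b|>\delta$. For small $s$ it also requires $j<N_0$, because $v^s_j$ is uniformly small on $\Omega$ for $j\ge N_0$. Thus $l\le N_0+k<N$. Moreover $l>M$, since otherwise $b\neq0$ would appear at lag $l>k$. The part already proved now applies to the active pair $(l,b)$ and gives $l=k$, a contradiction. □

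We can now prove the main approximation result.

**Theorem 1.** Let Assumptions 1–3 hold and $M\ge\lfloor n/m\rfloor+1$. For every admissible plan $u$ on $\Omega$, every $\varepsilon>0$ and every $\eta>1$, there is a Volterra actor of memory $M$ and finite order, admissible on $\Omega$, whose plan $\hat u$ satisfies

$$|\hat x_k(a)-x_k(a)|+|\hat u_k(a)-u_k(a)|\le\varepsilon,\qquad V^{\hat u}(a)\le\eta V^u(a) \tag{8}$$

for all $a\in\Omega$ and $k\ge0$.

**Proof.** Choose $\epsilon$ so that $\theta=(1+\epsilon)/(1-\epsilon)$ satisfies $\theta^4\le\eta$. Take $L$ and $\rho\le\varepsilon/8$ from Lemma 1. Choose $\rho_0<\rho$ so that trajectories of $u=Lx$ from $|x|\le2\rho_0$ satisfy $|x_k|+|u_k|\le\rho$ and decay exponentially. Since $A+BL$ is invertible, we may also require that they never reach $0$ unless they start there.

*Step 1: Truncation.* Choose $N_0$ so that the given plan has $|x_k|+|u_k|\le\rho_0$ for $k\ge N_0$. Replace $v_k$ by zero for these $k$. By (5), applied from time $N_0$, the cost grows by at most the factor $\theta$.

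Next multiply $v$ by a continuous cutoff with values in $[0,1]$, equal to $0$ for $|a|\le2\delta$ and to $1$ for $|a|\ge3\delta$. The map $v$ is continuous and $v(0)=0$. Hence, for small $\delta<\rho_0$, the old and new trajectories from $|a|\le3\delta$ satisfy $|x_k|+|u_k|\le\rho_0$ through time $N_0$. By (5), the cost again grows by at most $\theta$. Together these changes move states and inputs by at most $4\rho\le\varepsilon/2$.

*Step 2: Marking.* Approximate $v$ uniformly on $\Omega$ by a smooth map on $\mathbb R^n$ that vanishes for $|a|\le\delta$. Then apply (4) with a small $s$ given by Lemma 2. If both changes are small enough, $x_N$ remains in a compact subset of the basin of attraction of $u=Lx$, and trajectories and costs change uniformly little. Nothing changes for $|a|\le\delta$, while $V^u\ge Q$ is bounded away from zero on the rest of $\Omega$. We may therefore assume that the marked plan is within $3\varepsilon/4$ of the original and has cost at most $\theta^3V^u$.

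*Step 3: A continuous actor.* Put $W_\infty(a)=0$ and $v^s_\infty(a)=0$. Both $W_k(a)$ and $v_k^s(a)$ are continuous on the compact space $\{0,1,\dots,\infty\}\times\Omega$. Let $\mathcal W$ be the compact set of all these windows. Since $0=W_0(0)$, Lemma 2 shows that

$$\varphi(W_k(a))=v^s_k(a)$$

defines a function on $\mathcal W$. It is continuous, because a continuous surjection between compact Hausdorff spaces is a quotient map.

The compact set $\{W_k(a):k<N,\ a\in\Omega,\ |a|\ge\delta\}$ does not contain $0$. For $|a|>\delta$ this follows from Lemma 2, and for $|a|=\delta$ from the choice of $\rho_0$. Hence $\varphi$ vanishes near $0$ in $\mathcal W$. By the Tietze theorem, $\varphi(W)/|W|^2$ extends to a continuous map $h$ on the whole window space. With this $h$, the law (3) reproduces the marked plan exactly.

*Step 4: Polynomial approximation.* Let polynomials $h_i$ converge to $h$ uniformly on compact sets. All the closed loops (3) have the same linearization at $W=0$, whose eigenvalues are those of $A+BL$ and zeros. Their remainders are $o(|W|)$ uniformly in $i$. A quadratic Lyapunov function gives a ball about $W=0$ from which all of them decay exponentially, with common constants.

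At some fixed time, all windows of the marked plan lie in the concentric ball of half the radius. For each fixed $k$, induction shows that the states under $h_i$ converge uniformly on $\Omega$ to those of the marked plan. So the actors are admissible for large $i$. By the common exponential bound, their entire trajectories and costs converge uniformly.

It remains to check the relative cost near $a=0$. There $\sum_kv_k^TSv_k=O(|a|^4)$ uniformly in $i$. Applying (5) to the actor and to the original plan gives a radius $\delta_1>0$, independent of $i$, such that

$$V^{\hat u}(a)\le\theta\,a^TPa\le\theta^2V^u(a)\qquad(|a|\le\delta_1).$$

For $|a|\ge\delta_1$, the cost $V^u$ is bounded away from zero. Uniform convergence then gives $V^{\hat u}\le\theta^4V^u$ for large $i$. □

**Corollary 1.** Under Assumptions 1–3, an admissible Volterra actor of memory $M^*$ exists on $\Omega$ if and only if an admissible plan exists. The infimum of $\sup_{a\in\Omega\setminus\{0\}}V^u(a)/V^*(a)$ is the same over these actors as over all admissible plans.

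On compact sets, this characterizes when the stabilizing kernels assumed in [2] exist.

**Remark 1.** The bound of [2] does not detect the benefit of memory. Suppose, as there, that $V^*(F(x,u))\le\gamma U(x,u)$ and $1\le\eta<1+1/\gamma$. Let a plan satisfy $V^u\le\eta V^*<\infty$ on $\Omega$, and suppose that its first step $x^+=F(x,u_0(x))$ preserves $\Omega$. Then $U+V^*(x^+)\le\eta V^*(x)$, so

$$\eta\,[V^*(x)-V^*(x^+)]\ge[1-\gamma(\eta-1)]\,U.$$

Summing, as in relaxed dynamic programming [17], shows that the memoryless law $u_0$ has cost at most $\eta V^*/[1-\gamma(\eta-1)]$. This is exactly the limiting bound of [2]. Theorem 1 needs no condition on $\gamma$.

### B. Necessity for every plant

We use the Poincaré–Miranda theorem [18]: a continuous map from a box in $\mathbb R^p$ to $\mathbb R^p$ has a zero if, for each $i$, its $i$th component has opposite signs on the two faces normal to the $i$th axis.

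**Theorem 2.** Let Assumptions 1 and 2 hold and $M\le\lfloor n/m\rfloor$. On every sufficiently small closed ball $\Omega$ about $0$, there are an admissible plan and $\varepsilon>0$ such that no continuous actor of memory $M$ satisfies the first inequality in (8).

**Proof.** As in Lemma 1, choose $L$ with $A+BL$ Schur stable and invertible. Then $f=\tilde F(\cdot,0)$ is a local diffeomorphism at $0$, and $0$ attracts a small ball $\Omega$. Choose a small $b_0\ne0$ and $r>0$ so that the cube $Z=b_0+[-2r,2r]^n$ and its local preimage $f^{-1}(Z)$ are disjoint subsets of $\Omega\setminus\{0\}$.

Put $d=mM\le n$. For initial states $b\in Z$, let $(v_0,\dots,v_{M-1})$ be $\kappa$ times the first $d$ coordinates of $b-b_0$. Let $v_M=\kappa e_1$ and $v_k=0$ for $k>M$. Extend by a cutoff so that $v=0$ for initial states in $f^{-1}(Z)$ and near $0$. For small $\kappa>0$ this plan is admissible.

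Suppose that an actor approximates it within $\varepsilon$. For $(\alpha,e)\in[-r,r]^d\times[-r,r]^n$, put $b=b_0+(\alpha,0)$ and $a=f^{-1}(b+e)$. Under the actor,

$$x_1(a)-b=e+O(\varepsilon),$$

$$(v_0,\dots,v_{M-1})(b)-(v_1,\dots,v_M)(a)=\kappa\alpha+O(\varepsilon).$$

For small $\varepsilon$ the left sides have a common zero. There $W_{M+1}(a)=W_M(b)$, so $v_{M+1}(a)=v_M(b)$. But these two inputs are within $O(\varepsilon)$ of $0$ and $\kappa e_1$, respectively. This is impossible for small $\varepsilon$. □

### C. Necessity for cost and for stabilization

Theorem 2 leaves open the possibility that a shorter memory achieves the same cost along different trajectories. The next two theorems exclude this in general.

**Theorem 3.** For all $n\ge m\ge1$ and $0<\varepsilon<1$, there are a smooth controllable plant, a smooth cost and a closed ball $\Omega$ about $0$, satisfying Assumptions 1–3, such that:

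1. some admissible Volterra actor of memory $M^*$ has cost at most $(1+\varepsilon)V^*$ throughout $\Omega$;
2. every continuous actor of memory $M^*-1$, even a time-varying one, has cost greater than $V^*/\varepsilon$ at some point of $\Omega$.

**Theorem 4.** For all $n\ge m\ge2$, there are a smooth plant satisfying Assumptions 1 and 2 and a compact set $\Omega$ with the following properties. Some Volterra actor of memory $M^*$ is admissible on $\Omega$. No continuous actor of memory $M^*-1$, even a time-varying one, steers every point of $\Omega$ to the origin.

In both proofs, two families of trajectories are forced to make opposite final decisions. They are also forced to share a window just before that decision.

*Common setting.* The plants have the form

$$F(x,u)=\big(x(m+1),\dots,x(n),\,G(x,u)\big), \tag{9}$$

where $G$ is smooth, $\partial G/\partial u$ is invertible, and $G(x,0)=0$ near $x=0$. They satisfy Assumptions 1 and 2. A trajectory is a scalar sequence $y_1,y_2,\dots$ with $x_k=(y_{km+1},\dots,y_{km+n})$, and each step appends $m$ terms. Put

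$$M=\lfloor n/m\rfloor,\quad d=mM,\quad \nu=\lceil n/m\rceil,\quad T=\nu+M,\quad J=n+(T+1)m.$$

Fix $r\ge100d$ and $C=5dr^2$. Define centers $c_j^+=10r$ and $c_j^-=20r$ for $j\le n$, and $c_j^\pm=c_j=-10Cj$ for $j>n$.

For a sign $\sigma=\pm1$ and $0\le k\le T$, let $X_k^\sigma$ and $\hat X_k^\sigma$ be the cubes of half-widths $3r$ and $4r$ centered at $(c^\sigma_{km+1},\dots,c^\sigma_{km+n})$. For $k\ge\nu$ they do not depend on $\sigma$. Apart from this coincidence, the cubes $\hat X_k^\sigma$ are pairwise disjoint, so $G$ can be specified separately on each.

For a trajectory starting in $\hat X_0^\sigma$, write $z_j=y_j-c_j^\sigma$ and

$$p_i=z_{\nu m+i}\ \ (1\le i\le n),\qquad q_i=z_{\nu m+n+i}\ \ (1\le i\le d),\qquad w=z_J .$$

Let $\xi_i$ be the initial deviation $z_j$, $1\le j\le n$, with $j\equiv\nu m+i \pmod n$. Then $\xi$ is a coordinate vector on $\hat X^\sigma_0$. The vector $q$ is read from the last $d$ coordinates of $x_T$. Since $\nu m\ge n$, the pair $(p,q)$ determines $W_T$ in the same way for both signs. Therefore:

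$$\text{under an actor of memory } M,\ \text{equal values of }(p,q)\text{ give equal values of } w. \tag{10}$$

**Proof of Theorem 3.** *Step 1: The plant.* Take $r=100d$ and $\tau=1/(10C)$. Let $\operatorname{sat}$ be a smooth increasing diffeomorphism of $\mathbb R$ that fixes $-1,0,1$ and satisfies $|\operatorname{sat}t|\le1+\tau$ for $|t|\le H$. The constant $H$ is chosen below.

Let $G=f(x)+g(x)\operatorname{sat}u$, with $\operatorname{sat}$ acting componentwise and $g$ a positive scalar. Outside the cubes $\hat X_k^\sigma$ take $f=0$ and $g=1$. On $X_k^\sigma$ choose $f$ and $g$ so that, for $1\le i\le m$,

$$z_{km+n+i}=\begin{cases}z_{km+i}+\operatorname{sat}u_k(i),&k<T,\\[2pt] |q|^2-r^2/2+C\operatorname{sat}u_T(i),&k=T.\end{cases} \tag{11}$$

Any continuation of the sequence $y_j$ is produced by unique inputs, which depend smoothly on it. In particular, the plant is controllable.

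Call the terms $\operatorname{sat}u_k(i)$ with $k<T$ *increments*. Then $p_i-\xi_i$ is a sum of at most two increments, $q_i-p_i$ is one increment, and $q_i-\xi_i$ is a sum of a fixed number $t_i\le3$ of increments.

Let $\Omega$ be the ball of radius $24r\sqrt n$. It contains $\hat X_0^\pm$ and meets none of the other cubes. Let $Z^\sigma\subset X_0^\sigma$ be the cube $|\xi|_\infty\le2r$.

*Step 2: The plan.* For $x_0\in\hat X_0^\sigma$, define $\bar z_j$, $n<j\le J$, by the formulas (11). Take every increment descending from $\xi_i$ equal to $\sigma\tanh\xi_i$, and take $\operatorname{sat}u_T(i)=\sigma$. Then $|\bar z_j|\le5C$.

Let $\chi_1$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $Z^\pm$ and supported inside $\hat X_0^\pm$. The plan appends $y_j=\chi_1(x_0)(c_j+\bar z_j)$ for $n<j\le J$, and zeros afterwards. It is smooth and admissible. All its states after time $0$ satisfy $x(n)\le0$.

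On $Z^\sigma$, put $\bar w=\bar z_J$ and

$$\ell(\xi)=C+\sigma\Big(\sum_{i\le d}\xi_i^2-\frac{r^2}2\Big)+2\sum_{i\le d}t_i|\xi_i|\ \ge\ dr^2 .$$

Expanding $|q|^2$ and using $|t|-t\tanh t\le1/2$ gives

$$\ell-12d\le\sigma\bar w\le2C. \tag{12}$$

*Step 3: The cost.* Let $R=I$. Let $\beta$ be a smooth bump with values in $[0,1]$, equal to $1$ within distance $3C$ of $c_J$ and to $0$ beyond distance $4C$. For $\Lambda>1$ put

$$Q_1(x)=|x|^2+\beta(x(n))\,\Lambda^{9C^2-(x(n)-c_J)^2}.$$

Let $Y(x_0)$ be the cost of the plan under $Q_1$, omitting the term $Q_1(x_0)$. Let $\chi_2$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $\hat X_0^\pm$ and supported in $\{x(n)>0\}$. Set

$$Q=Q_1+2\chi_2Y/\varepsilon.$$

Since $Q=Q_1$ where $x(n)\le0$, the plan has cost $Q(x_0)+Y(x_0)$.

On $\hat X_0^\pm$ this cost is at most $(1+\varepsilon/2)Q(x_0)\le(1+\varepsilon/2)V^*(x_0)$. Elsewhere in $\Omega$, the plan uses zero inputs and appends zeros. This minimizes every $|x_k|$, and $Q(x_k)=|x_k|^2$ for $k\ge1$. As $Q\ge|x|^2$ everywhere, the plan is optimal there. Theorem 1 now gives the first assertion.

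From $Z^\sigma$, the inputs of the plan lie in $[-1,1]^m$. Its states do not depend on $H$ or $\Lambda$, and only $x_{T+1}$ has $\beta\neq0$. Hence

$$V^*\le D\,\Lambda^{9C^2-\bar w^2}\quad\text{on }Z^\sigma,$$

where $D\ge1$ depends only on $n,m,\varepsilon$. Choose $\Lambda=D/\varepsilon$ and $H^2=\Lambda^{9C^2+1}$.

*Step 4: Opposite decisions.* Suppose that a continuous actor of memory $M$ has cost at most $V^*/\varepsilon$ on $\Omega$. From $Z^\sigma$ its cost is then at most $\Lambda^{9C^2+1-\bar w^2}\le H^2$. So all values of $\operatorname{sat}$ along these trajectories are bounded by $1+\tau$ in absolute value. Consequently $x_k\in X_k^\sigma$ for $k\le T$, and $|w|<3C$.

The cost includes $Q(x_{T+1})\ge\Lambda^{9C^2-w^2}$, so $w^2\ge\bar w^2-1$. With (12), this gives

$$|w|\ge\ell-13d>0 .$$

By continuity, $w$ has constant sign on $Z^\sigma$. Evaluate at $\xi=(2r,\dots,2r)$ if $\sigma=1$, and at $\xi=0$ if $\sigma=-1$. In both cases $\sigma(|q|^2-r^2/2)>0$, so $-\sigma w<C(1+\tau)<\ell-13d$. The sign is therefore $\sigma$, and

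$$\sigma w\ge\ell-13d\quad\text{on }Z^\sigma. \tag{13}$$

*Step 5: A common window.* Insert (11) in (13), and use $\sum_{i\le d}(q_i-\xi_i)^2\le10d$. The result is

$$\sum_{i\le d}\big[t_i|\xi_i|-\sigma\xi_i(q_i-\xi_i)\big]\le12d. \tag{14}$$

Every summand is at least $-6\tau r\ge-1$. If $|\xi_i|\ge r/2$ and $\sigma\xi_i(q_i-p_i)\le0$, the $i$th summand is at least $(1-2\tau)r/2\ge49d$, contrary to (14). Thus, for $i\le d$,

$$|\xi_i|\ge r/2\quad\Longrightarrow\quad\sigma\xi_i(q_i-p_i)>0. \tag{15}$$

For $(\alpha,e)\in[-r,r]^d\times[-5,5]^n$, start one trajectory at $\xi^+=(\alpha,0)$ in $Z^+$ and another at $\xi^-=\xi^++e$ in $Z^-$. The function $p_j^--p_j^+$ differs from $e_j$ by at most $4(1+\tau)<5$. By (15), the function

$$(q_i^+-p_i^+)-(q_i^--p_i^-)$$

has the sign of $\alpha_i$ on the faces $\alpha_i=\pm r$. These $n+d$ functions have a common zero by the Poincaré–Miranda theorem. There $(p^+,q^+)=(p^-,q^-)$, while $w^+>0>w^-$. This contradicts (10). □

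**Proof of Theorem 4.** *Step 1: The plant.* Let $\kappa$ be large and $r=\max(100d,10\kappa)$. In the first two coordinates of $\mathbb R^m$, consider the curve

$$\zeta(t)=(1-t^2)\big[(1+t)e_1+(1-t)e_2\big].$$

Its derivative never vanishes. Let $\zeta^\perp(t)$ be its positively oriented unit normal in that plane. Define $G$ as follows.

- On $X_k^\sigma$ with $k<\nu$, set $z_{km+n+i}=z_{km+i}+\kappa^{-1}\tanh u(i)$.

- On $X_k^\sigma$ with $\nu\le k<T$, let $b\in\mathbb R^m$ consist of the first $m$ deviations of $x_k$, smoothly clipped to $[-5,5]$ without change on $[-4,4]$. With $t=2\tanh u(1)$, append the block of deviations

$$
\begin{aligned}
z'={}&\tfrac{1+t}2(0,b_2,\dots,b_m)+\tfrac{1-t}2(b_1,0,\dots,0)+\kappa\zeta(t)\\
&+\kappa^{-1}\Big[\zeta^\perp(t)\tanh u(2)+\sum_{i\ge3}e_i\tanh u(i)\Big].
\end{aligned} \tag{16}
$$

- The vector $q$ consists of these $M$ blocks. It *passes test $+$* if every block has $|z_1'|<1/4$ and $|z_2'|<2$. Let $\phi_+(q)\in[0,1]$ be smooth, zero when this test fails, and one when every block has $z_1'=0$ and $|z_2'|\le1$. Define test $-$ and $\phi_-$ by exchanging the indices 1 and 2. On $X_T^\sigma$, append the deviations

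$$2(\phi_+-\phi_-)+(1+2\phi_++2\phi_-)\tanh u(i).$$

- On the slab $|x(n)-c_J|\le2$, set $G_i=c_J+\tanh u(i)$. No trajectory can leave this slab.

Set $G=u$ outside the cubes $\hat X_k^\sigma$ and the slab $|x(n)-c_J|\le3$.

For large $\kappa$, every formula has positive Jacobian determinant in $u$. In (16) the Jacobian is block triangular, and its planar block has columns that are positive multiples of $\kappa\zeta'(t)+O(1)$ and $\zeta^\perp(t)$.

Positivity can be kept across the collars. First slide the argument $x$ to a fixed point of the region, which gives a map $G_0(u)$. Then use $\lambda G_0(0)+[G_0(\lambda u)-G_0(0)]/\lambda$, with $\lambda$ decreasing from $1$ to $0$. Finally join $DG_0(0)$ to $I$ through matrices of positive determinant. Successive smooth cutoffs in $x$ turn this deformation into a global $G$.

*Step 2: The plan.* Split $(\xi_1,\dots,\xi_d)$ into $M$ blocks of length $m$. Let $Z^+\subset X_0^+$ be the box in which the first coordinate of each block lies in $[-3,3]$ and all other coordinates of $\xi$ lie in $[-1,1]$. Define $Z^-\subset X_0^-$ in the same way with the second coordinate of each block. Put $\Omega=Z^+\cup Z^-\cup\{0\}$. Under any inputs, trajectories from $Z^\sigma$ satisfy $x_k\in X_k^\sigma$ for $k\le T$, and $p=\xi+O(1/\kappa)$.

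From $Z^\sigma$, use zero inputs for $k<\nu$. In (16) use $t=\sigma$, with the other input components zero. Then $\phi_\sigma=1$. At step $T$ the appended deviations range over $(-1-4\phi_-,\,1+4\phi_+)$, so a continuous input makes them all equal to $4\sigma$. Zero inputs then reach the origin in $\nu$ steps. This plan is admissible, and Theorem 1, with $Q=|x|^2$, supplies the Volterra actor.

*Step 3: Opposite decisions.* Suppose that a continuous actor of memory $M$ steers $\Omega$ to $0$. It must avoid the invariant slab, so $|w|>2$. Thus $w$ has constant sign on each $Z^\sigma$, and the test of that sign is passed throughout $Z^\sigma$.

In particular, every block has $|z_1'|,|z_2'|<2$. By (16), this forces $|1-t^2|=O(1/\kappa)$. Up to errors $O(1/\kappa)$, every block therefore has one of two types:

$$t=1,\ \ z'=(*,b_2,\dots,b_m),\qquad\text{or}\qquad t=-1,\ \ z'=(b_1,*,0,\dots,0). \tag{17}$$

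Here $*$ denotes an unspecified entry. Since $t$ depends continuously on the initial state, the type of each block is constant on $Z^\sigma$.

Take a point of $Z^+$ at which every block of $\xi$ begins with $(3,1)$. The second type would have $z_1'>2$, so all blocks have the first type. Then $z_2'$ is close to $1$, so test $-$ fails. Hence, throughout $Z^+$, all blocks have the first type, test $+$ is passed, and $w>0$. The same argument with $(1,3)$ shows that, throughout $Z^-$, all blocks have the second type, test $-$ is passed, and $w<0$. In both cases $|*|<1/4$.

*Step 4: A common window.* Take $\xi^+=(\alpha,0)$ and $\xi^-=\xi^++e$, with $\alpha\in[-\frac12,\frac12]^d$ and $e\in[-\frac18,\frac18]^n$. Then $p^--p^+=e+O(1/\kappa)$. By (17), $q_i^+-q_i^-$ is within $3/8+O(1/\kappa)$ of $-\alpha_i$ when $i$ is first in its block, and of $\alpha_i$ otherwise. For large $\kappa$, the Poincaré–Miranda theorem gives $(p^+,q^+)=(p^-,q^-)$ at some point. This contradicts (10). □

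## V. Example Study

The benchmark of [2] is

$$x_{k+1}=x_k+\sin(0.1x_k^2+u_k),\qquad U=x^2+u^2 .$$

Its linearization is $A=B=1$. Its Jacobian is $(1+0.2xc,\ c)$ with $c=\cos(0.1x^2+u)$, which never vanishes. The input is recovered from branches of the arcsine. These are Lipschitz on compact subintervals of $(-1,1)$, and the endpoints contribute the formulas $u=\pm\pi/2+2\pi j-0.1x^2$. Assumptions 1–3 therefore hold, and $M^*=2$. If the order may be raised, the memory $M=5$ used in [2] offers no improvement in achievable cost over $M=2$.

Memory can also be necessary for very simple plants. Consider the logistic map with a saturating input,

$$x_{k+1}=4x_k-x_k^2+\tanh u_k,\qquad \Omega=\{0\}\cup[2.6,\,3.4].$$

For every input, $F(x,u)-x$ is positive at $x=2.6$ and negative at $x=3.4$. Every continuous memoryless actor therefore has a fixed point between them. No continuous network of the current state, of any size, steers $\Omega$ to the origin.

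On the other hand, for $a\in[2.6,3.4]$ the plan

$$\tanh u_0=3-4a+a^2,\qquad\tanh u_1=0.9,\qquad\tanh u_2=-0.39$$

produces the trajectory $a\to3\to3.9\to0$. Followed by zero inputs, it is admissible. By Theorem 1, some Volterra actor of memory two is admissible on $\Omega$.

This example also shows that the initialization (2) matters. If the initial window is filled with copies of $x_0$, the same fixed point argument defeats every time-invariant continuous actor, whatever its memory.

## VI. Conclusion and Discussion

For deterministic plants satisfying Assumptions 1–3, on compact sets with zero prehistory, Volterra actors of memory $\lfloor n/m\rfloor+1$ match every continuous stabilizing controller in trajectory and cost. The threshold is exact for trajectory approximation on each such plant. It is exact in the worst case for cost in all dimensions, and for stabilization when $m\ge2$.

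The results concern what an actor can represent. They do not bound the Volterra order or the size of the kernels, and they do not show that gradient based policy iteration finds these kernels. The initial sets in Theorems 3 and 4 are not invariant. The order required for a given accuracy, the effect of persistent noise, and the exact stabilization threshold for single-input plants remain open.
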